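# Below $T_d$, Long Transition Paths of the Pure Spherical $p$-Spin Glass Dwell on Discrete Energy Levels Not Exceeding the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-integral computations for the spherical $p$-spin glass suggest that a jump between equilibrium states, conditioned to last a long time $2\mathcal T$, follows a continuous energy profile $e_u(t/\mathcal T)$ that rises above the threshold energy $e_{th}$. I show that this cannot be the asymptotic behavior. The results hold for the pure model with $p\ge3$, at every temperature $0<T<T_d$ and for arbitrary endpoints, when the size $N$ goes to infinity before $\mathcal T$. The time spent above $e_{th}+\delta$ is bounded independently of $\mathcal T$. Every limit of the histogram of the energy along the path is purely atomic, and its atoms can accumulate only at $e_{th}$. A self-averaging profile $e_u$ is therefore constant on every interval where it is continuous. The key step is that even an exponentially unlikely trajectory can dwell in only a bounded number of well-separated states below $e_{th}-\delta$, however long it lasts.

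## I. Introduction

Below the dynamical temperature $T_d$ a mean-field glass has exponentially many metastable states, and it passes from one to another only through rare fluctuations. In the pure spherical $p$-spin model these states exist up to a threshold energy $e_{th}$, where they become marginal and where aging is predicted to take place [1,2]. It is natural to ask how an activated trajectory relates to this threshold.

Rizzo [3] addressed the question by fixing two independent equilibrium configurations at times $\pm\mathcal T$ and solving numerically the saddle-point equations for the trajectories that join them. From data with $\mathcal T\le40$ he inferred that the energy approaches a continuous function $e_u(t/\mathcal T)$ with $1/\mathcal T$ corrections. For $p=3$ and $\beta=1.695$ this function rises from the equilibrium value $-0.8475$ to $e_u(0)=-0.8106$, well above $e_{th}\simeq-0.831$.

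Charbonneau, Folena, Malatesta, Rizzo and Zamponi [4] found a similar overshoot when only the final overlap is fixed. They regarded it as puzzling and left its origin open. Other dynamical computations concern the crossing of a single saddle [5,6] or quadratic landscapes [7].

The rigorous results I know concern typical realizations of the noise. Ben Arous, Gheissari and Jagannath [8] gave non-sharp bounds on the energy reached from any initial condition, and Sellke [9] showed that the threshold is reached in the limit $T\to0$. Huang and Sellke [10] showed that, with high probability, dynamics from a random start finds no stable well in bounded time. Transition paths are exponentially unlikely and do find stable wells. In this paper I obtain constraints on them at fixed temperature, without replicas.

### A. Main Results

The results are: i) a bound on the time spent above the threshold, ii) a bound on the number of states visited below it, and iii) the discreteness of the limiting energies. They are stated in this section and proved in Section II. Section III lists what remains open, and the appendices contain the longer derivations.

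#### 1. Transition paths

Configurations are rescaled to the unit sphere of $\mathbb R^N$. The Hamiltonian is the centered Gaussian polynomial with covariance $\mathbb E H(x)H(y)=\frac N2(x\cdot y)^p$. This is the normalization of [3], with repeated indices included so that the model is isotropic. Throughout, $p\ge3$ and $0<T=1/\beta<T_d$ are fixed, and all constants may depend on them. Set
$$e=H/N,\qquad h=-\beta e,\qquad \mu(x)=1+p\,h(x),\qquad \xi(q)=\tfrac12\beta^2q^p .$$
Langevin dynamics is
$$dX=\big[\nabla h(X)-(\mu(X)-\tfrac1N)X\big]dt+\sqrt{2/N}\,(I-XX^{\top})\,dB. \tag{1}$$
It is reversible for $P_{eq}\propto e^{Nh}$. A *bridge* is this process conditioned on $X_{-\mathcal T}=\sigma$ and $X_{\mathcal T}=\tau$, with $\mathcal T\ge1$. The ensembles of [3] and [4] are mixtures of bridges.

I call a property *typical* if, for all large $N$ and outside a set of couplings of probability $e^{-N}$, it fails with probability at most $e^{-N}$ under every bridge, that is, for all $\sigma$ and $\tau$.

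Define
$$\Psi(q)=\frac1{1-q}+\xi'(1)-\xi'(q),\qquad \ell(q)=\frac1{1-q}+(1-q)\xi''(q).$$
The condition $T<T_d$ means that $\Psi(q)<\Psi(0)$ for some $q$. The minimum of $\Psi$ on $[0,1)$ is then attained at $q_{th}$, the larger root of $\xi''(q)(1-q)^2=1$ in that interval, and $\Psi$ increases on $[q_{th},1)$. The threshold energy is
$$e_{th}=\frac{1-\Psi(q_{th})}{p\beta}.$$

The following defect is small when $m$ nearly solves the Thouless–Anderson–Palmer (TAP) equations of a state with energy $e(x)$:
$$d(x,m)=\min\Big\{1,\ \inf_{q_{th}\le q<1}\Big(|\mu(x)-\Psi(q)|+\big||m|^2-q\big|+|\nabla h(m)-\ell(q)m|\Big)\Big\}.$$
Given $L$ and $\epsilon$, let $\bar X_t=L^{-1}\int_t^{t+L}X_s\,ds$. Call a time $t\in[-\mathcal T+1,\mathcal T-1-L]$ *quiet* if $d(X_t,\bar X_t)\le\epsilon$.

#### 2. Asymptotic behavior

**Theorem 1.** *For every $\delta>0$ there is a constant $K$, independent of $\mathcal T$, such that typically the path spends a time at most $K$ at energies above $e_{th}+\delta$. Here $\mathcal T$ may also grow with $N$, up to $N^2$.*

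**Theorem 2.** *For all $\delta,r>0$ there is an integer $k$ with the following property. For every small enough $\epsilon>0$ there are $L$ and $\mathcal T_0$ such that, for each fixed $\mathcal T\ge\mathcal T_0$, typically:*

*(a) the times that are not quiet have measure at most $\epsilon\mathcal T$;*

*(b) the vectors $\bar X_t$ at quiet times with $e(X_t)\le e_{th}-\delta$ lie in $k$ balls of radius $r$.*

The number $k$ depends on neither $N$ nor $\mathcal T$. The main result concerns the energy histogram
$$\rho=\frac1{2\mathcal T}\int_{-\mathcal T}^{\mathcal T}\delta_{e(X_t)}\,dt .$$

**Theorem 3.** *There is a function $N_0(\mathcal T)$ with the following property. Let $\mathcal T_j\to\infty$ and let $N_j\ge N_0(\mathcal T_j)$ be strictly increasing. For each $j$ sample the couplings and a bridge, whose endpoints may be random and may depend on the couplings. Almost surely, every weak limit point of the histograms $\rho_j$ is supported in $(-\infty,e_{th}]$ and has only finitely many support points below $e_{th}-\delta$, for each $\delta>0$.*

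#### 3. Consequences for the scaling solution

In the next statement the endpoints have any law. Limits are taken as $N\to\infty$ and then $\mathcal T\to\infty$, for almost all $\theta,\theta'\in[-1,1]$.

**Corollary.**

*(a) If the average of $e(X_{\theta\mathcal T})$ converges to $e_u(\theta)$, then $e_u\le e_{th}$ almost everywhere.*

*(b) If $e(X_{\theta\mathcal T})$ converges in probability to a deterministic $e_u(\theta)$, then $e_u$ is constant on every interval where it is continuous.*

*(c) Suppose, in addition to the hypothesis of (b), that for $\theta,\theta'$ in an interval the overlap $X_{\theta\mathcal T}\cdot X_{\theta'\mathcal T}$ converges in probability to a limit at most $q_{th}$. Then $e_u=e_{th}$ almost everywhere on that interval.*

Part (a) rules out a continuous profile with $e_u(0)=-0.8106$, with no assumption of self-averaging. The value $\mu(0)=5.029$ reported in [3] at $\mathcal T=24$ corresponds to $e(0)=-0.792$. If the central peak keeps a width of order $\mathcal T$, the $1/\mathcal T$ fit therefore captures less than half of the remaining drift.

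Part (b) shows that the picture cannot be repaired by lowering the peak. Under the self-averaging assumed by a saddle-point computation, no continuous hump is possible at all.

#### 4. Origin of the methods

Several ingredients are borrowed. Small entropy production implies the fluctuation-dissipation relation, an idea of Cugliandolo, Dean and Kurchan [11]. Equation (B6) is a form of Biroli's dynamical TAP equation [12], and the link between the response equation and semicircular variables is found in [13]. Uniform control of Hessians by a union bound appears in [14], and the Gaussian conditioning in Lemma 3 follows Bolthausen [15].

The main new step is Lemma 4. Together with Lemma 3 it extends the absence of stable wells [10] to events of any exponentially small probability, with "none" replaced by "boundedly many".

## II. Analysis of Long Trajectories

### A. From bridges to unconditioned dynamics

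Write $A(x)=\nabla^2h(x)$, $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\kappa=\sqrt{\xi''(1)}$. Let $p_t$ be the transition density of (1) with respect to $P_{eq}$.

**Lemma 1.** *There are constants $c_0$ and $K(\delta)$, and sequences $\eta_N\to0$ and $n_N\to\infty$, such that for large $N$ the following hold with probability at least $1-e^{-2N}$.*

*(G1) On $|x|\le3$, $h$ and all its derivatives are bounded by $c_0$ in operator norm.*

*(G2) For $0\le n\le n_N$ and all $|x_i|\le3$, with $A_i=A(x_i)$,*
$$\Big|\operatorname{tr}(A_0A_1\cdots A_n)-\sum_{j=1}^n\xi''(x_0\cdot x_j)\operatorname{tr}(A_1\cdots A_{j-1})\operatorname{tr}(A_{j+1}\cdots A_n)\Big|\le\eta_N .$$

*(G3) For all $\delta>0$ and $|y|=1$, $A(y)$ has at most $K(\delta)$ eigenvalues above $2\kappa+\delta$.*

*(G4) $e^{-c_0N}\le p_t(x,y)\le e^{c_0N}$ for all $x,y$ and $t\ge1$.*

The proof is in Appendix A. Such couplings will be called *good*.

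On $[-\mathcal T+1,\mathcal T-1]$ a bridge has density
$$\frac{p_1(\sigma,X_{-\mathcal T+1})\,p_1(X_{\mathcal T-1},\tau)}{p_{2\mathcal T}(\sigma,\tau)}$$
with respect to the stationary process. By (G4) and (G1), for good couplings,
$$\text{bridge probability}\ \le\ e^{c_1N}\times\text{unconditioned probability} \tag{2}$$
for events in this time interval. The unconditioned process may be started from $P_{eq}$ or from the uniform measure. The constant $c_1$ is independent of $\mathcal T$, $\sigma$ and $\tau$.

### B. Local equilibrium

It is convenient to compare (1) with a process driven by additive noise. Let $b(y)=\nabla h(y)-\mu(y)y$ for $|y|\le2$, cut off smoothly so that it vanishes for $|y|\ge3$, and let
$$dY=b(Y)\,dt+\sqrt{2/N}\,dB,\qquad Y_0=X_0=x.$$
The two equations differ by a drift of size $1/N$ and by $\sqrt{2/N}\,M$, where $M=\int XX^\top dB$. Since $\cosh(\lambda|M_t|)e^{-\lambda^2t/2}$ is a supermartingale, Gronwall's inequality gives, for large $N$,
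$$\mathbb P_x\Big(\sup_{t\le L}|X_t-Y_t|>\eta\Big)\le e^{-c(L,\eta)N}. \tag{3}$$

By (G1), the infimum defining $d$ can be restricted to a fixed compact range of $q$, so $d$ is Lipschitz uniformly in $N$. The same then holds for $\phi_L(x)=\mathbb E_x\,d(x,\bar Y_0)$. Let $\mathcal E(f)=N^{-1}\int|\nabla f|^2dP_{eq}$ be the Dirichlet form of (1).

**Proposition 2.** *For every $\epsilon>0$ there are $L,\gamma>0$ such that, for large $N$ and good couplings,*
$$\int f^2dP_{eq}=1,\quad\mathcal E(f)\le\gamma N\qquad\Longrightarrow\qquad\int\phi_Lf^2dP_{eq}\le\epsilon .$$

This is proved in Appendix B. It will be combined with the Feynman–Kac bound
$$\mathbb E_{eq}\exp\int_0^t\Phi(X_s)ds\le\exp\Big(t\sup_{\|f\|_2=1}\Big[\int\Phi f^2dP_{eq}-\mathcal E(f)\Big]\Big). \tag{4}$$

*Proof of Theorem 1.* On $\{e\ge e_{th}+\delta/2\}$ we have $\phi_L\ge\min(1,p\beta\delta/2)$ for every $L$. Proposition 2 therefore gives $\gamma>0$ such that $\mathcal E(f)\ge\gamma N\|f\|_2^2$ for all $f$ supported in that set.

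Let $\varphi$ be a Lipschitz function of $e$, with values in $[0,1]$, that equals $0$ below $e_{th}+\delta/2$ and $1$ above $e_{th}+\delta$. For any normalized $f$,
$$\gamma N\int_{e>e_{th}+\delta}f^2dP_{eq}\le\mathcal E(f\varphi)\le2\mathcal E(f)+O(1/N).$$
By (4), the stationary probability of spending a time larger than $K$ above $e_{th}+\delta$ is at most $\exp(-\gamma KN/2+O(\mathcal T/N))$. Take $K$ large, apply (2), and add $2$ to $K$ for the two end intervals. ∎

*Proof of Theorem 2(a).* Apply Proposition 2 with $\epsilon'=\epsilon^2/16$. Let $I=[-\mathcal T+1,\mathcal T-1-L]$, and work first with the stationary process. Since $0\le\phi_L\le1$, the supremum in (4) for $\Phi=\gamma N\phi_L$ is at most $\gamma\epsilon'N$. Hence $\int_I\phi_L(X_t)dt\le2\epsilon'|I|$ except with probability $e^{-\gamma\epsilon'N|I|}$.

Let $F_t$ be the indicator of $d(X_t,\bar X_t)>\phi_L(X_t)+\epsilon'$. Gaussian concentration for $Y$ and (3) give $\mathbb E_xe^{cNF_0}\le2$ for all $x$, with $c=c(L,\epsilon')>0$. Split $I$ into arithmetic progressions of step $L$. Jensen's inequality over their offset and the Markov property give
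$$\mathbb E_{eq}\exp\Big(\frac{cN}L\int_IF_t\,dt\Big)\le2^{|I|/L+1}.$$
So $\int_IF_t\,dt\le\epsilon'|I|$ and $\int_Id(X_t,\bar X_t)dt\le4\epsilon'|I|$, except with probability $e^{-c'N\mathcal T}$. For large $\mathcal T$ this beats the factor in (2). The non-quiet times in $I$ then have measure at most $\epsilon\mathcal T/2$, and the times outside $I$ have measure $L+2\le\epsilon\mathcal T/2$. ∎

### C. The Krylov space of a trajectory

A trajectory is built from the noise by repeated evaluations of $\nabla h$. I now show that it stays near a subspace on which $h$ has a rigid form, up to a perturbation whose size does not grow with time.

Given subspaces $V_0\subset\dots\subset V_{n+1}$, put $V_{-1}=0$ and $E_j=V_j\ominus V_{j-1}$. Let $\mathcal S_j$ be the space of symmetric $(p-1)$-tensors over $V_j$, and let $\mathcal D_j=\mathcal S_j\ominus\mathcal S_{j-1}$. Call the chain *$S$-regular* if $\nabla h(V_n)\subset V_{n+1}$ and, for $y\in V_{n+1}$,
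$$h(y)=y\cdot g(y)+\langle\Theta,y^{\otimes p}\rangle,\qquad g(y)=\sqrt{\xi'(1)}\;U\big(y^{\otimes(p-1)}\big). \tag{5}$$
Here $U$ is linear, maps $\mathcal D_j$ isometrically into $E_{j+1}$ for each $j\le n$, and vanishes on $\mathcal S_n^\perp$. The symmetric tensor $\Theta$ has Hilbert–Schmidt norm at most $S$.

**Lemma 3.** *Let $\alpha>0$ and $S=4\sqrt{\alpha\xi'(1)}$. Fix any $t_1,\epsilon>0$, and start (1) from the uniform measure. For large $N$, outside an event of probability $e^{-\alpha N}$ over couplings and dynamics, (G1) implies that there is an $S$-regular chain with $\operatorname{dist}(X_t,V_n)\le\epsilon$ for all $t\le t_1$.*

*Proof.* *Step 1: the chain.* Let $W=\int X\cdot dB$ and $\varrho_t=\exp(\sqrt{2/N}\,W_t+(1-2/N)t)$. By Itô's formula, in the clock $s=\int\varrho_t^2dt$ the process $\tilde X=\varrho X$ solves
$$d\tilde X=\nabla\big[h(\cdot/|\cdot|)\big](\tilde X)\,ds+\sqrt{2/N}\,d\tilde B .$$
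The Brownian motion $\tilde B$ is independent of $X_0$ and of the couplings.

For large $\varrho_*=\varrho_*(\alpha,t_1)$, we have $\varrho_*^{-1}\le\varrho_t\le\varrho_*$ on $[0,t_1]$ except with probability $e^{-2\alpha N}$. Multiply the drift by a scalar cutoff near the origin. Under (G1) it becomes bounded and Lipschitz.

The Euler scheme with $n$ steps on $[0,\varrho_*^2t_1]$ then has error $O(1/n+\eta)$, where $\eta$ bounds the oscillation of $\sqrt{2/N}\tilde B$ during each step. For any $\eta>0$ and $n$ large enough, independently of $N$, this oscillation bound fails with probability at most $e^{-2\alpha N}$.

Let $V_0$ be spanned by $X_0$ and the $n$ noise increments, and set $V_{j+1}=V_j+\operatorname{span}\nabla h(V_j)$. The $j$-th Euler iterate lies in $V_j$. So for suitable $\eta$ and $n$ the path stays within $\epsilon$ of $V_n$.

*Step 2: the form of $h$.* Write $\nabla h(x)=\Gamma(x^{\otimes(p-1)})$ with $\Gamma$ linear. Let $\Gamma_j$ be the restriction of $\Gamma$ to $\mathcal D_j$, followed by the projection on $V_j^\perp$. Since $\Gamma\mathcal S_{j-1}\subset V_j$, its range is $E_{j+1}$. Let $\Theta_j$ be the part of the symmetric coefficient tensor of $h$ that has all indices in $V_j$ and at least two in $E_j$. Expanding $h$ one level at a time gives, on $V_{n+1}$,
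$$h(y)=\sum_{j\le n}y\cdot\Gamma_jP_{\mathcal D_j}y^{\otimes(p-1)}+\sum_{j\le n+1}\langle\Theta_j,y^{\otimes p}\rangle .$$

Condition on $V_0$ and on $\Gamma|_{\mathcal S_{j-1}}$. This determines $V_j$ and reveals exactly the coefficients with at most one index outside $V_{j-1}$. The coefficients in $\Gamma_j$ and $\Theta_j$ have at least two such indices. They are therefore conditionally independent centered Gaussians, of variance $\xi'(1)/N$ and $\xi(1)/N$ respectively in orthonormal coordinates.

Let $U_j$ be the isometry in the polar decomposition of $\Gamma_j$, and put $\Delta_j=\|\Gamma_j-\sqrt{\xi'(1)}U_j\|_{HS}$. This is the distance from $\Gamma_j$ to the set of scaled isometries, so it is a 1-Lipschitz function of $\Gamma_j$. Its mean tends to zero because $\dim\mathcal D_j$ is fixed as $N\to\infty$. Gaussian concentration, applied level by level, gives
$$\mathbb E\exp\frac{N\Sigma}{4\xi'(1)}=e^{o(N)},\qquad\Sigma=\sum_j\Delta_j^2+\sum_j\|\Theta_j\|_{HS}^2 .$$
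Thus $\Sigma\le8\alpha\xi'(1)$ except with probability $e^{-2\alpha N+o(N)}$.

Take $U=\sum_jU_j$, and let $\Theta$ be the symmetrization of $\sum_j(\Gamma_j-\sqrt{\xi'(1)}U_j)+\sum_j\Theta_j$. The terms within each sum are orthogonal, so $\|\Theta\|_{HS}\le\sqrt{2\Sigma}\le S$. ∎

Now take $\alpha=c_1+4$, and use Markov's inequality over the couplings together with (2). Typically, a bridge stays within $\epsilon$ of the space $V_n$ of an $S$-regular chain during $[-\mathcal T+1,\mathcal T-1]$. The dimension of this space grows with $\mathcal T$, but **$S$ does not depend on $\mathcal T$ or $\epsilon$**.

### D. States below the threshold

For a regular chain define
$$\mathcal C(\delta,\epsilon)=\{y\in V_n:\ |y|=1,\ \ p\,h(y)\ge2\kappa+\delta,\ \ |\nabla h(y)-p\,h(y)\,y|\le\epsilon\}.$$
These approximate critical points may have a few flat or unstable directions.

**Lemma 4.** *Given $S,\delta,r>0$, there are $k$ and $\epsilon_1>0$ such that, for every $S$-regular chain, $\mathcal C(\delta,\epsilon_1)$ is covered by $k$ balls of radius $r$.*

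*Proof.* In this proof "bounded" means independent of $N$ and of the chain. Fix $y\in\mathcal C(\delta,\epsilon_1)$. Let $a=a(y)$ be the derivative of $g$ at $y$, acting on $V_{n+1}$, and let $s(y)$ be the gradient of the last term of $h$ in (5). Since $\nabla h(y)\in V_{n+1}$,
$$\nabla h(y)=g(y)+a^\top y+s(y).$$
On $V_n$ we have $g(y)\cdot g(y')=\xi'(y\cdot y')$, and $a$ vanishes on $E_{n+1}$. Differentiation gives
$$a^\top g(y)=\kappa^2y,\qquad a^\top a=\kappa^2\big(P_{V_n}+(p-2)yy^\top\big). \tag{6}$$
Moreover $a$ strictly raises the level: it maps $E_j$ into $\bigoplus_{i>j}E_i$.

*Step 1: a fixed-point equation.* Write $p\,h(y)=1/\chi+\kappa^2\chi$ with $0<\kappa\chi\le z_0$, where $z_0=z_0(\delta)<1$. Put $\iota=\nabla h(y)-p\,h(y)y$, so that $|\iota|\le\epsilon_1$, and put $w=y/\chi-g(y)$. Then
$$a^\top y=\kappa^2\chi y+w-s(y)+\iota .$$
By (6), $\chi a^\top w=w-s(y)+\iota$. As $a$ is nilpotent,
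$$y=\chi g(y)+\chi w,\qquad w=\sum_{i\ge0}(\chi a^\top)^i\big(s(y)-\iota\big). \tag{7}$$

*Step 2: the series converges uniformly.* Choose $\eta>0$ with $z_1=z_0\sqrt{1+(p-2)\eta}<1$. Single out the levels $j$ at which $|P_{V_j}y|^2$ passes a multiple of $\eta$. This splits the levels into $n_b\le2/\eta+3$ consecutive blocks. Each block is either a single level or carries at most $\eta$ of $|y|^2$.

The operator $\chi a$ is block triangular. Its diagonal blocks vanish in the first case, and have norm at most $z_1$ in the second, by (6). Its off-diagonal part has norm at most $2\sqrt p$, and it occurs fewer than $n_b$ times in any nonzero product of the two parts. Hence
$$\|(\chi a)^i\|\le\sum_{l<n_b}\binom il(2\sqrt p)^lz_1^{\,i-l}.$$
The right side is summable in $i$ and depends only on $p$ and $z_0$. In particular $|w|\le c(\delta)(S+\epsilon_1)$.

*Step 3: each term is nearly finite-dimensional.* A linear map of Hilbert–Schmidt norm $c$ has at most $c^2/\eta'^2$ singular values above $\eta'$. It therefore maps the unit ball to within $\eta'$ of a subspace of that dimension. Applied to $\Theta$, this places all the vectors $s(y)$ as close as we wish to one subspace of bounded dimension.

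Next let $\mathcal W$ be any subspace of bounded dimension. The linear map $v\otimes y^{\otimes(p-2)}\mapsto a(y)^\top v$, for $v\in\mathcal W$, is a constant multiple of a rearrangement of the entries of $U^\top|_{\mathcal W}$. Its Hilbert–Schmidt norm is thus $O(\sqrt{\dim\mathcal W})$. By induction on $i$, the vector $(\chi a^\top)^is(y)$ is as close as we wish to a subspace of bounded dimension that does not depend on $y$.

*Step 4: conclusion.* By Steps 2 and 3, for any $r'>0$ and small enough $\epsilon_1$, the pairs $(\chi,w)$ fall into a bounded number of sets of diameter $r'$. For unit vectors of $V_n$,
$$|g(y)-g(y')|^2=2\big(\xi'(1)-\xi'(y\cdot y')\big)\le\kappa^2|y-y'|^2 .$$
If $y$ and $y'$ give pairs in the same set, (7) yields $(1-z_0)|y-y'|=O(r')$. Take $r'$ small. ∎

*Proof of Theorem 2(b).* Let $t$ be a quiet time, and let $q$ attain the infimum in $d(X_t,\bar X_t)$. Let $y_t$ be the normalized projection of $\bar X_t$ on $V_n$. Since $\bar X_t$ is within $\epsilon$ of $V_n$, homogeneity gives
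$$\Psi(q)=\mu(X_t)+O(\epsilon),\qquad\bar X_t=\sqrt q\,y_t+O(\epsilon),\qquad\nabla h(y_t)=\Lambda(q)y_t+O(\epsilon), \tag{8}$$
where
$$\Lambda(q)=q^{1-p/2}\ell(q)=\kappa\,(z+1/z),\qquad z=(1-q)\sqrt{\xi''(q)} .$$
On $[q_{th},1)$ the variable $z$ decreases from $1$ to $0$, so $\Lambda$ increases strictly from $2\kappa$. If $e(X_t)\le e_{th}-\delta$ and $\epsilon$ is small, then $y_t\in\mathcal C(\delta',O(\epsilon))$ for some $\delta'=\delta'(\delta)>0$. Cover the directions $y_t$ by Lemma 4, and the values of $q$ by short intervals. ∎

**Remark.** The constant $e_{th}$ in Theorem 1 cannot be lowered. The unconditioned dynamics from a uniform start is a mixture of bridges, and for it Lemma 3 can be used with $\alpha$ as small as we like. Then $w$ is small and (7) gives $|y|\le z_0+\chi|w|<1$, so $\mathcal C$ is empty. By Theorem 2(a) and (8), the histogram concentrates at $e_{th}$, in agreement with [2].

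### E. Discreteness of the energy

*Proof of Theorem 3.* Choose $\epsilon(\mathcal T)\to0$ slowly enough that Theorem 2(a) applies. Choose $N_0(\mathcal T)$ so that the probability bounds of Lemma 1, Theorem 2(a) and Section II C hold. By the Borel–Cantelli lemma, almost surely their conclusions hold for all large $j$.

Pass to a subsequence along which $\rho_j\to\rho$. At quiet times $e\le e_{th}+O(\epsilon)$, which proves the first claim.

Fix $\delta>0$, and let $e_0<e_{th}-\delta$ lie in the support of $\rho$. There are quiet times $t_j$ with $e(X_{t_j})\to e_0$. By (8) they give points $y_j\in\mathcal C_j=\mathcal C(\delta',\epsilon_j)$, with $\epsilon_j\to0$, such that
$$p\,h(y_j)\to\Lambda\big(\Psi^{-1}(1-p\beta e_0)\big).$$
Here $\Psi$ is inverted on $[q_{th},1)$, so the right side is an injective function of $e_0$. It suffices to show that, along a further subsequence, the values of $h$ on $\mathcal C_j$ have finitely many limit points.

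By Lemma 4, for any fixed $r$ the sets $\mathcal C_j$ are eventually covered by a bounded number of balls of radius $r$, centered at points of $\mathcal C_j$. Consider one sequence of centers $y_j^0$ and the functions
$$F_j(u)=(1+u\cdot u)^{-p/2}\,h(y^0_j+u),\qquad u\perp y_j^0 .$$
They represent $h$ on the sphere near $y_j^0$. By (G1) they are holomorphic and uniformly bounded on the complex ball $|u|<1/2$. Also $|\nabla F_j(0)|\le\epsilon_j$, and the Hessian at $0$ is the compression of $A(y_j^0)-p\,h(y_j^0)$ to $(y_j^0)^\perp$.

Write $u=(\zeta,v)$, where $\zeta$ collects the components along the top $K=K(\delta'/2)$ eigenvectors of this Hessian. By (G3), its $v$-block satisfies $\mathsf H\le-\delta'/2$. Its mixed block vanishes.

For small $r_1>0$, independent of $j$, and all large $j$, the map
$$v\mapsto v-\mathsf H^{-1}\nabla_vF_j(\zeta,v)$$
is therefore a $\frac12$-contraction of the complex ball $|v|\le r_1$ whenever $|\zeta|<r_1$. Its fixed point $v_j(\zeta)$ is holomorphic, and real for real $\zeta$. The functions $f_j(\zeta)=F_j(\zeta,v_j(\zeta))$ are uniformly bounded and holomorphic on a ball of $\mathbb C^K$, where $K$ is fixed. By Montel's theorem, a subsequence converges with its derivatives to a function $f$.

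Take $r=r_1/4$. A point of $\mathcal C_j$ in the ball around $y_j^0$ has coordinates with $|u|\le r_1/2$ and $|\nabla F_j(u)|\le\epsilon_j$. Consequently $v=v_j(\zeta)+O(\epsilon_j)$, $\nabla f_j(\zeta)=O(\epsilon_j)$, and the value of $h$ there is $f_j(\zeta)+O(\epsilon_j)$.

Every limit of such values is thus a critical value of the real-analytic function $f$ on the compact ball $|\zeta|\le r_1/2$. Łojasiewicz's inequality [16] states that $|f-f(\zeta_0)|^{\nu}\le c|\nabla f|$ near a critical point $\zeta_0$, for some $\nu>0$. So all critical points near $\zeta_0$ have the same value, and by compactness there are finitely many critical values. Repeat the argument for each center. ∎

*Proof of the Corollary.* Part (a) follows from Theorem 1 and Fatou's lemma. The exceptional couplings do not contribute, because $\sup|e|$ has a bounded second moment.

For (b), let $N_j$ grow fast enough in Theorem 3, and pass to a subsequence. Then $\rho_j$ converges almost surely to the law of $e_u(\theta)$ for uniform $\theta$, so this law has countable support. If $e_u$ were continuous and nonconstant on an interval, the support would contain an interval.

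For (c), suppose that $e_u<e_{th}-2\delta$ on a subset of the interval of positive measure. At quiet times with $e\le e_{th}-\delta$, (8) gives $|\bar X_t|^2\ge q_{th}+2\eta$ for some $\eta=\eta(\delta)>0$. Apply Theorem 2 with $2r^2=\eta$ and small $\epsilon$. With probability tending to one, one of the $k$ balls contains $\bar X_t$ for a fraction of the interval that is bounded below independently of $\mathcal T$. Any two such times satisfy $\bar X_t\cdot\bar X_{t'}\ge q_{th}+\eta$. But the hypothesis and Jensen's inequality force the average of $(\bar X_t\cdot\bar X_{t'}-q_{th})_+$ to vanish, a contradiction. ∎

## III. Concluding Perspectives

For large $\mathcal T$, a transition path spends almost all of its time either at the threshold energy or close to boundedly many deeper states. The continuous overshoot found numerically in [3] is therefore either a finite-$\mathcal T$ effect or a property of a saddle point that does not describe the process.

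Three questions are not settled here. I have not proved that a path between two *equilibrium* configurations spends a positive fraction of its time at $e_{th}$. A finite chain of instantons through deeper saddles is also compatible with the theorems. Theorem 1 allows excursions of bounded duration above the threshold, so it does not bound the energy at one prescribed instant. Finally, the constants come from compactness and give no rate of convergence in $\mathcal T$.

The Corollary offers two tests for future numerical solutions. The profile should flatten as $\mathcal T$ grows, and it should settle at $e_{th}$ wherever the slow correlation falls to $q_{th}$ or below.

## Appendix A: Good Couplings

Property (G1) is the standard bound on the operator norm of a Gaussian tensor, obtained from a net.

For (G2), fix $x_0,\dots,x_n$ and compress the $A_i$ to the orthogonal complement of these points. This is a perturbation of bounded rank. The compressed matrices are jointly GOE, with off-diagonal covariance $\xi''(x_i\cdot x_j)/N$.

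By Voiculescu's theorem [17], independent GOE matrices converge in joint moments to free semicircular variables, whose moments obey the recursion in (G2). The discrepancy therefore tends to zero in probability, uniformly in the points. On the convex set (G1) it is $O(1/N)$-Lipschitz in the standard Gaussian couplings. A fixed deviation on that set thus has probability $e^{-cN^2}$. A union bound over a net of size $e^{O(N)}$ and a diagonal choice of $n_N,\eta_N$ give (G2).

For (G3), compress $A(y)$ to $y^\perp$. The mean of its top $K$ eigenvalues has expectation at most $2\kappa$ and is $O((KN)^{-1/2})$-Lipschitz in the couplings. It exceeds $2\kappa+\delta/2$ with probability at most $e^{-cKN\delta^2}$. For large $K$ this beats a net of mesh $c\delta$. Interlacing and Weyl's inequality conclude the argument. Choose $K$ for $\delta=1,\frac12,\frac13,\dots$ so that the failure probabilities sum to at most $e^{-3N}$.

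For (G4), conjugating the generator by $e^{Nh/2}$ gives $N^{-1}\Delta$ plus a potential of size $O(N)$. So $p_1$ is within a factor $e^{O(N)}$ of the heat kernel of the sphere at time $1/N$. On a compact $n$-manifold with nonnegative Ricci curvature, positive solutions of $\partial_tu=\Delta u$ satisfy [18]
$$u(x,s)\le u(y,t)\,(t/s)^{n/2}\exp\frac{\operatorname{dist}(x,y)^2}{4(t-s)},\qquad s<t .$$
Apply this with $(s,t)=(\frac1N,\frac2N)$ and $(\frac1{2N},\frac1N)$. The kernel has mean one under the uniform measure, so it lies between $e^{-O(N)}$ and $e^{O(N)}$. The bounds extend to $t\ge1$ by the semigroup property.

## Appendix B: Proof of Proposition 2

### 1. The equation for the correlation

Call $(\mu_0,C)$ *admissible* if $|\mu_0|\le1+pc_0$, the function $C:[0,\infty)\to[0,1]$ is convex and nonincreasing with $C(0)=1$, and $R=-\dot C$ solves
$$\dot R(t)=-\mu_0R(t)+\int_0^t\xi''(C(s))R(s)R(t-s)\,ds,\qquad R(0)=1. \tag{B1}$$
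Then $R(t)\ge e^{-\mu_0t}>0$. Integration gives
$$R(t)=1-\mu_0(1-C(t))+\int_0^t\xi''(C(s))R(s)\big(1-C(t-s)\big)ds .$$
Letting $t\to\infty$ shows that $q=C(\infty)$ satisfies $\Psi(q)=\mu_0$. Bounding $1-C(t-s)$ by $1-C(t)$ gives
$$0<R(t)\le(1-C(t))\big(\Psi(C(t))-\mu_0\big)\qquad(t>0).$$
So $\Psi>\Psi(q)$ on $(q,1)$, which forces $q\ge q_{th}$.

In particular $q$ is a continuous function of $\mu_0$. By the Arzelà–Ascoli theorem, the admissible pairs form a compact set under locally uniform convergence. By Dini's theorem, $C(t)\to q$ uniformly on this set.

### 2. Choice of an initial condition

Fix $L$. If no $\gamma$ works for this $L$, there is a sequence $N\to\infty$ of good couplings and measures $\nu=f^2P_{eq}$ with $\mathcal E(f)=o(N)$ and $\int\phi_Ld\nu\ge\epsilon$. I will show that this implies $\epsilon/2\le\omega(L)$, where $\omega(L)\to0$ as $L\to\infty$ independently of the sequence. This proves the proposition.

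For $s\le u\le t$ define the function of the initial point
$$D_s(t,u)=\mathbb E_x\big[\mathbb E(Y_t|\mathcal F_s)\cdot\mathbb E(Y_u|\mathcal F_s)\big].$$
List $\phi_L$, $\mathbb E_x\mu(Y_t)$ and $D_s(t,u)$, at rational times, as $\psi_1,\psi_2,\dots$ Each is bounded and Lipschitz in $x$, uniformly in $N$.

We may assume that every $\psi_i$ converges to a constant in $\nu$-probability, the constant for $\phi_L$ being at least $\epsilon/2$. To see this, let $G$ be a Gaussian function with $\int G^2=1$, and set
$$G_\vartheta(x)=\prod_{i\le n}\sqrt n\,G\big(n(\psi_i(x)-\vartheta_i)\big),\qquad\vartheta\in\mathbb R^n .$$
Then $\int G_\vartheta^2d\vartheta=1$ and $\int\mathcal E(fG_\vartheta)d\vartheta=\mathcal E(f)+O_n(1/N)$.

Thus $\nu$ is a mixture of measures $\nu_\vartheta\propto G_\vartheta^2\nu$. On average they have Dirichlet form $o(N)$ and satisfy $\int\sum_{i\le n}(\psi_i-\vartheta_i)^2d\nu_\vartheta=O(1/n)$. The components with $\int\phi_Ld\nu_\vartheta\ge\epsilon/2$ have weight at least $\epsilon/2$, so Markov's inequality selects one with all three properties. Let $n\to\infty$ slowly and pass to a subsequence. After mollification we may also take $f$ smooth and positive.

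Let $Z$ solve (1) with the extra drift $2N^{-1}\nabla\ln f$, started from $\nu$. It is stationary and reversible. The extra drift has mean square $4\mathcal E(f)/N\to0$, so $Z-Y\to0$ in mean square on bounded time intervals when $Y_0=Z_0$.

Along a subsequence, $\mathbb E\,Z_t\cdot Z_0\to C(t)$. By the spectral theorem $C$ is nonnegative, nonincreasing and convex. By reversibility,
$$\mathbb E\big[\mathbb E(Z_t|Z_s)\cdot\mathbb E(Z_u|Z_s)\big]=\mathbb E\,Z_{t+u-2s}\cdot Z_0 .$$
This identifies the limits of the $\psi_i$. We can therefore choose deterministic initial points $x_N$ such that
$$\liminf\phi_L(x_N)\ge\epsilon/2,\qquad\mathbb E\mu(Y_t)\to\mu_0,\qquad D_s(t,u)\to C(t+u-2s). \tag{B2}$$
Equicontinuity extends these limits to all real times. From now on $Y_0=x_N$.

### 3. The response

Let $J_{t,s}=\partial Y_t/\partial Y_s$ and $\bar J_{t,s}=\mathbb E(J_{t,s}|\mathcal F_s)$. The martingale $m_s=\mathbb E(Y_t|\mathcal F_s)$ satisfies $dm_s=\sqrt{2/N}\,\bar J_{t,s}\,dB_s$. Therefore
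$$\partial_sD_s(t,u)=2\,\mathbb E\operatorname{tr}(\bar J_{u,s}\bar J_{t,s}^\top). \tag{B3}$$
The right side equals $2\,\mathbb E\operatorname{tr}J_{t,u}+O(u-s)$, uniformly in $N$. Comparison with (B2) gives the fluctuation-dissipation relation
$$\mathbb E\operatorname{tr}J_{t,u}\to R(t-u),\qquad R=-\dot C .$$

By the Gaussian Poincaré inequality, the quantities $\mu(Y_t)$, $Y_t\cdot Y_u$, $m_s\cdot Y_u$, $\operatorname{tr}J_{t,u}$ and $v\cdot Y_u$ (for fixed $|v|\le1$) have variance $O(1/N)$. By (3), the cutoff in $b$ is inactive with high probability.

Up to a rank-one term, $\nabla b(Y)=A(Y)-\mu(Y)$. Duhamel's formula shows that, with an error $o(N)$ in trace norm,
$$J_{t,s}=e^{-\mu_0(t-s)}\sum_{n\ge0}\ \int_{t>u_1>\dots>u_n>s}A(Y_{u_1})\cdots A(Y_{u_n})\,du . \tag{B4}$$
Property (G2) holds at all points simultaneously, so it applies term by term to this uniformly convergent series:
$$\operatorname{tr}(A(Y_t)J_{t,s})=\int_s^t\xi''(Y_t\cdot Y_u)\operatorname{tr}J_{t,u}\operatorname{tr}J_{u,s}\,du+o(1).$$
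Insert this in the integrated equation for $\operatorname{tr}J_{t,0}$ and let $N\to\infty$. The result is (B1), so $(\mu_0,C)$ is admissible.

### 4. The magnetization

Put $M_t=\mathbb EY_t$ and fix $|v|\le1$. Itô's formula for $h(m_s+v)$ gives
$$\mathbb Eh(Y_t+v)-h(M_t+v)=\int_0^t\mathbb E\operatorname{tr}\big(A(m_s+v)\,J_{t,s}J_{t,s}'^{\top}\big)ds, \tag{B5}$$
where $J'$ belongs to a conditionally independent continuation of $Y$ after time $s$.

Apply (G2) and (B4). The matrix $A(m_s+v)$ pairs with a factor of $J$ or with a factor of $J'$, and the two contributions have equal expectations. The integrand becomes
$$2\int_s^t\xi''\big(D_s(t,u)+v\cdot M_u\big)\,R(t-u)\,\mathbb E\operatorname{tr}(\bar J_{u,s}\bar J_{t,s}^\top)\,du+o(1).$$
By (B3) the integral over $s\in[0,u]$ is explicit. Hence (B5) equals
$$\int_0^tR(t-u)\big[\xi'(C(t-u)+v\cdot M_u)-\xi'(C(t+u)+v\cdot M_u)\big]du+o(1),$$
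uniformly in $|v|\le1$.

Both sides are polynomials in $v$ of degree at most $p$. Restricting them to lines shows that their gradients at $0$ also agree up to $o(1)$. Since $\dot M_t=\mathbb E\nabla h(Y_t)-\mu_0M_t+o(1)$, we obtain
$$\dot M_t=\nabla h(M_t)-\mu_0M_t+\int_0^tR(t-u)\big[\xi''(C(t-u))-\xi''(C(t+u))\big]M_u\,du+o(1). \tag{B6}$$

Let $\omega$ denote errors that, after $N\to\infty$, tend to zero as $L\to\infty$ uniformly over admissible pairs. By (B2), $M_t\cdot M_u\to C(t+u)$. Hence $|M_L|^2=q+\omega$, and $M_u=M_L+\omega$ for $u\ge L/2$. Also $\int_{L/2}^\infty R=\omega$.

For $t\in[L,L+1]$ the integral in (B6) is therefore
$$\big[\xi'(1)-\xi'(q)-(1-q)\xi''(q)\big]M_L+\omega .$$
Integrating (B6) over this interval and using $\mu_0=\Psi(q)$ gives
$$\nabla h(M_L)=\ell(q)M_L+\omega .$$
Finally,
$$\mathbb E|\bar Y_0-M_L|^2\to\frac1{L^2}\int_0^L\!\!\int_0^LC(|t-u|)\,dt\,du-\frac2L\int_0^LC(L+u)\,du+C(2L)=\omega .$$
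Since $\mu(x_N)\to\Psi(q)$ and $q\ge q_{th}$, it follows that $\limsup\phi_L(x_N)\le\omega(L)$. Together with (B2) this gives $\epsilon/2\le\omega(L)$. ∎
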